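# LAYERED RE-EXAMINATION: NEARLY INSTANCE-OPTIMAL OUTCOME-BASED DATA SELECTION UNDER MONOTONE TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement fine-tuning with binary rewards, a prompt whose rollouts all fail gives no training signal, yet training on other prompts may later make it solvable. A selector must decide when to retry it, and the selector's own choices cause the change it is waiting for. We study this problem for learners that retrain on the set of prompts solved so far, as in expert iteration. Success probabilities may be arbitrary functions of that set, provided that enlarging the set lowers them by at most a factor $\gamma$. Our benchmark, OPT, is the expected cost of the best selector that knows these functions and the training goal, and that distinguishes unsolved prompts only through rollout outcomes. We give one parameter-free selector that reaches every monotone goal in $O(\gamma\log^8 n)(\mathrm{OPT}+q)$ expected attempts, where $n$ is the pool size and $q$ is the number of attempts between model updates. In the same model, age-based priority can lose a factor $\Omega(\sqrt n)$, and random restarts can lose $\Omega(n^{1/4}/\log n)$. Every selector that does not know the learner loses $\Omega(\log n)$ on some instance.

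## 1 INTRODUCTION

Reinforcement fine-tuning (RFT) learns from responses that a verifier accepts. In its expert-iteration form, the model attempts a pool of problems, trains on the solutions it finds, and attempts the pool again (Zelikman et al., 2022; Polu et al., 2023). Progress relies on transfer, since solved problems bring unsolved ones within reach. Rollouts are expensive, so the allocation of attempts matters.

Dynamic selectors allocate attempts using scores such as observed pass rates (Baroian & Berger, 2026; Koyluoglu, 2026). These scores go stale. The Order-RFT paper (Anonymous, 2026) calls the resulting failure *stale-utility exclusion*: a low cached score prevents the observation that would correct it. That paper adds a linear age bonus and bounds the delay until re-examination. Gan et al. (2026) use a saturating bonus, and Su et al. (2026) identify a sufficient set of scores to refresh when the error of the stale scores is bounded. Guarantees on delay and ranking leave open the question that motivates them: **how close does a re-examination schedule come to the smallest possible training cost?**

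Existing optimality results largely concern tasks that do not interact. Guha et al. (2010) give a $(2+\epsilon)$-approximation when utilities follow independent two-state chains unaffected by selection. Luby et al. (1993) give a restart schedule within a logarithmic factor of the best one, for independent runs with a fixed distribution. Hyperband (Li et al., 2018) and the brackets of Katz-Samuels & Jamieson (2020) search over arms that do not affect one another. For RFT, Rajaraman et al. (2026) prove that adaptive prompt selection can reduce training cost. We ask for a different guarantee: matching the best schedule for each individual learner, when solving one prompt can change the difficulty of all the others.

We prove three results in the model of Section 2.

❶ *One schedule is nearly optimal for every learner with bounded forgetting.* It knows neither the learner nor the goal. It is within a polylogarithmic factor of every outcome-based selector, including one designed with full knowledge of both (Theorem 3.1).

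❷ *Age and restarts do not suffice.* Age-based priority can be polynomially slower for every choice of window and age coefficient. So can every strategy that repeatedly draws a random prompt and works on it for a while (Propositions 4.1 and 4.2).

❸ *Some overhead is unavoidable.* Not knowing the learner costs a factor $\Omega(\log n)$ (Proposition 4.3).

Our selector keeps random subsets of the pool at all scales and retries their unsolved members. Hedging over scales is borrowed from the restart and bracket methods above. The benchmark is instance optimality in the random-order sense of Afshani et al. (2017). The main work is to show that these subsets can reproduce the successes of an arbitrary adaptive selector, in an order that preserves transfer. We use a switching argument for weighted matchings and a Poisson coupling in the spirit of soft local times (Popov & Teixeira, 2015).

## 2 PRELIMINARIES

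**Fine-tuning on solved prompts.** Let $\mathcal X$ be a pool of $n\ge2$ prompts. An *attempt* is one rollout, or one group of rollouts, on an unsolved prompt. It succeeds if the verifier accepts a response, and the prompt is then *solved*.

A *learner* is a family of numbers $p_x(S)\in[0,1]$, for $S\subseteq\mathcal X$ and $x\notin S$. Here $p_x(S)$ is the success probability on $x$ of the model trained on solutions to $S$. The solved set starts empty. The model is updated on the current solved set after every $q\ge1$ attempts. Outcomes are seen immediately, and cost is the number of attempts.

**Assumption 2.1** (Bounded forgetting). For some $\gamma\ge1$,
$$p_x(S')\ge p_x(S)/\gamma\qquad\text{whenever } S\subseteq S',\ x\notin S'.$$

The case $\gamma=1$ is monotone transfer. It allows arbitrary prerequisites, thresholds and sudden unlocking. No smoothness or independence across prompts is assumed.

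**Outcome-based selectors.** The prompts are placed in $n$ *slots* in uniformly random order. A slot is *open* while its prompt is unsolved. A selector repeatedly chooses an open slot, using any randomized function of the history. A success reveals which prompt the slot held. A failure reveals nothing further.

This class includes rules based on ages, failure counts and any statistic of the solved prompts. It excludes rules that inspect the text of unsolved prompts or of failed responses. Some such restriction is needed. If $n$ prompts unlock one another in a chain, then $n$ attempts suffice when their positions are known and $q=1$, whereas finding them takes order $n^2$.

**Goals and the benchmark.** A *monotone goal* is a nonempty family $\mathcal G$ of subsets of $\mathcal X$ that is closed under taking supersets. Examples are solving $k$ prompts, solving a particular prompt, and reaching a given level of any quality measure that increases with $S$. Let OPT be the infimum of the expected cost of reaching $\mathcal G$, over outcome-based selectors that know $p$ and $\mathcal G$. We assume $0<\mathrm{OPT}<\infty$.

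## 3 MAIN METHOD

### 3.1 Layered Re-examination

Repeated failure indicates that a prompt is currently hard. A selector can use this to collect hard prompts and concentrate on them. Small collections are cheap to prepare, while large ones are more likely to contain the prompts that matter. We maintain one collection at every scale.

**Algorithm 1** Layered re-examination

Put $K=\lceil\log_2 n\rceil$. For $N=1,2,4,\dots$, run $(K+1)^2$ *rounds of length* $N$, each as follows.

1. For $j=0,\dots,K$, form a layer $B_j$ by including each unsolved prompt with probability $2^{-j}$. All these choices are independent.
2. Repeat $N$ times: draw $j$ uniformly from $\{0,\dots,K\}$, and attempt a uniformly random unsolved member of $B_j$ if there is one.

Layers are not refilled during a round. As their easy members are solved, attempts concentrate on the members that remain.

### 3.2 What Layers Can Guarantee

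**Theorem 3.1** (Near instance optimality). *There is an absolute constant $C$ such that, for every learner satisfying Assumption 2.1, every update period $q$ and every monotone goal, Algorithm 1 reaches the goal at expected cost at most*
$$C\gamma\,(\log n)^8\,(\mathrm{OPT}+q).$$

The algorithm uses none of $p$, $\gamma$, $q$ and $\mathcal G$. One training run therefore has this guarantee for every monotone goal. The factor does not depend on the training length or on how small the success probabilities are.

**A measure of progress.** For the analysis, fix a power of two $T$ with $16(\mathrm{OPT}+q)\le T<32(\mathrm{OPT}+q)$. Define
$$\bar p_x(S)=\Big(1-\frac1{100T}\Big)\max_{S'\subseteq S}p_x(S'),\qquad V_h(S)=\sum_{x\notin S}(1-\bar p_x(S))^h .$$
Then $\bar p$ is nondecreasing in $S$, and $p\ge\bar p/\gamma$. The quantity $V_h(S)$ is the expected number of prompts that would survive $h$ attempts under $\bar p$. It is nonincreasing in both $S$ and $h$. Let
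$$\mathcal H=\{0\}\cup\big\{h:\ h+1\in\{1,2,4,\dots\}\cap[T/n,\,T]\big\}.$$
A set $S\supseteq S^\circ$ *advances* on $S^\circ$ if $S\in\mathcal G$, or if some $h\in\mathcal H$ satisfies $V_h(S^\circ)\ge1$ and $V_h(S)\le0.99\,V_h(S^\circ)$.

**Proposition 3.2** (One round). *Under Assumption 2.1, there is an absolute constant $C_1$ with the following property. Whatever the earlier history, a round of length at least $C_1\gamma T\log^6n$ that starts with solved set $S^\circ\notin\mathcal G$ ends with a set that advances on $S^\circ$, with probability at least $1/2$.*

Only $O(\log^2n)$ advances can occur before the goal is reached, and this gives the theorem.

To prove the proposition, we follow a nearly optimal selector until it advances. Until then, a slot with $h$ failures holds any particular prompt with probability roughly at most $1/V_h$. Moreover, at most $T/h$ slots fail $h$ times. The first fact bounds how often a layer must retry its members, and the second bounds how large the layer must be. The full proofs are in Appendices A and B.

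## 4 COMPARISONS

The comparisons below are proved in Appendix C. All use $\gamma=1$ and the goal of solving the whole pool, and each holds for infinitely many $n$.

### 4.1 Age-Based Selection

A rollout group with no accepted response has zero advantages. Order-RFT therefore gives every unsolved prompt the cached score zero. We let it discard solved prompts, which need no further attempts in our model. It then selects the $q$ oldest prompts in a uniform window of unsolved prompts. If the age coefficient is zero, it selects uniformly.

**Proposition 4.1** (Age). *There is a learner such that, for every $q\le n/16$, we have $\mathrm{OPT}\le4n$, while this rule has expected cost $\Omega(n^{3/2})$ for every window size and every nonnegative age coefficient.*

**Toy example.** The instance has $\sqrt n$ hard prompts, any one of which unlocks the pool. A layer of size about $\sqrt n$ contains one with constant probability. After clearing its other members, the layer spends all its attempts on hard prompts. An age bonus keeps spreading attempts over the whole pool, so it is slow even though every prompt is re-examined regularly.

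### 4.2 Ablations

First we remove the persistence of the layers. A *restart selector* repeatedly draws a uniformly random open slot and attempts it one or more times. It may know the learner and choose adaptively when to draw again. This class contains the schedules of Luby et al. (1993).

**Proposition 4.2** (Restarts). *For $q=1$ there is a learner with $\mathrm{OPT}=O(n\log n)$ on which every restart selector has expected cost $\Omega(n^{5/4})$.*

Next we allow any schedule and remove only the knowledge of the learner.

**Proposition 4.3** (Cost of universality). *For $q=1$ there is a family of learners, each with $\mathrm{OPT}=O(n)$, such that every selector has expected cost $\Omega(n\log n)$ on at least one of them.*

## 5 CONCLUSION

When the model is determined by the solved prompts and forgetting is bounded, the re-examination schedule need not be tailored to the learner. Retrying random subsets at all scales is within a polylogarithmic factor of every outcome-based selector, whereas age-based priority can be polynomially worse. For monotone learners and $q=1$, the best universal factor lies between $\log n$ and $\log^8n$ up to constants, and we have not determined it. The theorem does not cover selectors that read unsolved prompts, partial-credit rewards, or the allocation of further on-policy rollouts among solved prompts.

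## A PROOF OF THE ONE-ROUND PROPOSITION

Write $U=\mathcal X\setminus S^\circ$, $u=|U|$ and $V_h=V_h(S^\circ)$. Put
$$L=\lceil4\ln n\rceil+20,\qquad \varepsilon=10^{-5}L^{-3},\qquad R=\frac{T}{4\varepsilon}.$$
The quantities $K+1$, $|\mathcal H|$ and $1+\ln n$ are at most $L$, and $ne^{-L/2}\le10^{-4}$. We assume $u\ge1/\varepsilon$ until the last paragraph of this appendix.

### A.1 A Reference Run

Take a selector with expected cost at most $2\,\mathrm{OPT}$. Run it for $T$ attempts from the empty solved set, on a fresh arrangement, with all success probabilities multiplied by $1-1/(100T)$. It reaches the goal with probability at least $1-\frac18-\frac1{100}>0.85$.

Fix its random seed, the slots of the prompts in $S^\circ$, and the random numbers used for attempts on those prompts, so that this probability remains above $0.85$. Delete those attempts from the record. What remains is a deterministic selector on $u$ slots, whose contents are given by a uniform bijection $\sigma$ onto $U$. We call this the *reference run*.

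Time $t$ means the moment just before its $t$-th attempt. Let $\mathcal F_t$ be its history, $\ell_t$ its chosen slot, and $S_t$ the union of $S^\circ$ with the prompts it has solved. For $x\notin S_t$, let $p_t(x)$ be the probability that attempt $t$ succeeds if $\sigma(\ell_t)=x$. By construction:

- We have $p_s(x)\le\bar p_x(S_t)<1$ for $s\le t$ and $x\notin S_t$.
- The attempts form at most $\lceil T/q\rceil$ blocks of at most $q$ attempts. In a block starting at time $t_0$, the value $p_t(x)$ is constant and at most $\bar p_x(S_{t_0})$.

Let $h_0+1$ be the least member of $\{1,2,4,\dots\}$ that is at least $T/(\varepsilon u)$. Then $h_0\in\mathcal H$ and $h_0u\le8R$. We use three definitions.

- An unsolved prompt $y$ is *hard* at time $t$ if $h_0\,\bar p_y(S_t)\le1/2$. The set of hard prompts only shrinks.
- A slot becomes *heavy* when it is chosen for its $(h_0+1)$-th attempt, and is *light* before that. At most $\varepsilon u$ slots become heavy.
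- An unsolved prompt $x$ is *spent* at time $t$ if $P_t(x):=\sum_{s\le t}p_s(x)>u/100$.

A hard prompt is not spent, because its $P_t$ is at most $T/(h_0+1)\le\varepsilon u$.

Stop the run as soon as $S_t$ advances on $S^\circ$ or fewer than $0.9u$ prompts are hard. With probability at least $0.85$, its final set $S^\dagger$ satisfies one of these two conditions. If it stops at $t=1$, only the finishing stage of Section A.4 is needed. Assume therefore that it does not, so that $(h_0+1)V_{h_0}\ge0.45\,T/\varepsilon\ge R$.

For $j\ge1$, let $h_j$ be the least $h\in\mathcal H$ with $h\ge h_0$ and
$$(h+1)V_h\ge2^jR. \tag{1}$$
Let $J\ge1$ be the first index for which no such $h$ exists, and put $h_J=T-1$. Since $(h+1)V_h\le Tn$, we have $J\le K$. For $j<J$, (1) gives $V_{h_j}\ge1$. Hence, while the run continues,
$$V_{h_j}(S_t)\ge0.99\,V_{h_j}\qquad(j<J). \tag{2}$$
An attempt has *class* $j$ if $j$ is the least index such that its slot has failed at most $h_j$ times before.

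### A.2 What Failures Reveal

For an open slot $\ell$ and an unsolved prompt $x$, put
$$w_t(\ell,x)=\prod_{s<t:\ \ell_s=\ell}(1-p_s(x))>0 .$$
By Bayes' rule, given $\mathcal F_t$, an arrangement of the unsolved prompts in the open slots has probability proportional to its *weight* $\prod_\ell w_t(\ell,\sigma(\ell))$. If $y$ is hard and $\ell$ has at most $h_0$ failures, then $w_t(\ell,y)\ge1/2$.

**Lemma A.1** (Switching). *Fix a time $t$ during the run and an open slot $\ell$. Let $\mathbb P'$ denote probability conditional on $\mathcal F_t$ and on the contents of all heavy slots other than $\ell$. Let $Y$ be the set of hard prompts outside those slots, and put*
$$\nu(x)=\frac{\mathbb P'(\sigma(\ell)=x)}{w_t(\ell,x)},\qquad\bar\nu=\frac1u\sum_{y\in Y}\nu(y).$$
*Then $\nu(x)\le3\bar\nu$ for every unsolved $x$ that is not spent, and*
$$\bar\nu\le\frac{2}{\sum_{y\in Y}w_t(\ell,y)}.$$

*Proof.* Note that $|Y|\ge0.8u$. We show that $\nu(x)\le2\nu(y)$ whenever $y\in Y$ and $x$ is not spent. We may assume $x\ne y$ and $\nu(x)>0$.

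Up to a factor independent of $x$, the number $\nu(x)$ is the total weight of the arrangements of the remaining prompts other than $x$ in the light open slots other than $\ell$. Draw such an arrangement in proportion to its weight, and let $k$ be the slot of $y$. Replacing $y$ by $x$ is an injection into the arrangements counted by $\nu(y)$. It multiplies the weight by $w_t(k,x)/w_t(k,y)\ge w_t(k,x)$. Thus
$$\nu(y)\ge\nu(x)\,\mathbb E\,w_t(k,x).$$

Condition on the set of slots occupied by $Y\setminus\{x\}$. Exchanging the contents of two of these slots changes the weight by a factor of at most $4$. So $k$ takes each value with probability at most $4/(|Y|-1)\le6/u$. Summing over open slots,
$$\sum_{k'}\big(1-w_t(k',x)\big)\le P_t(x)\le u/100 .$$
Hence $\mathbb E\,w_t(k,x)\ge0.94$, which proves $\nu(x)\le2\nu(y)$.

Averaging over $y\in Y$ gives the first claim. Hard prompts are not spent, so also $\nu(y)\ge\bar\nu/2$ for every $y\in Y$. The second claim now follows from $\sum_{y\in Y}w_t(\ell,y)\nu(y)\le1$. □

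Put $a_j=24/V_{h_j}$ for $j<J$, and $a_J=2^{-J}/(2L)$.

**Lemma A.2** (Success rates). *One can enlarge the history and add an abort rule, triggered with probability at most $0.01$, so that the following holds until an abort. Let $r_t(x)$ be the conditional probability that attempt $t$ solves $x$. If $x$ is unsolved and not spent at time $t$, then*
$$r_t(x)\le a_j\,p_t(x)\qquad\text{when attempt $t$ has class $j$,} \tag{3}$$
$$\sum_{s\le t\text{ of class }j}r_s(x)\le\frac{2^{-j}}{2L}\qquad(1\le j\le J). \tag{4}$$

*Proof.* **Step 1: few hard prompts enter heavy slots.** When a slot becomes heavy while holding a hard prompt $y$, give it the $j$-charge $(1-\bar p_y(S^\circ))^{h_j}$. Let $G_t$ be the event that, for every $j<J$, the total $j$-charge up to time $t$ is at most $V_{h_j}/4$. Define $G_t^\ell\supseteq G_t$ in the same way, omitting slot $\ell$. These events decrease with $t$ and are determined by $\sigma$ and $\mathcal F_t$.

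A slot that is becoming heavy has $h_0$ failures. Lemma A.1 gives $\bar\nu\le5/u$ for it, so it holds any given hard prompt with probability at most $15/u$. The expected total $j$-charge is therefore at most $15\varepsilon V_{h_j}$. By Markov's inequality, some $G_t$ fails with probability at most $60\varepsilon L$. By Doob's inequality, $\mathbb P(G_t\mid\mathcal F_t)$ ever falls below $1/2$ with probability at most $120\varepsilon L$.

**Step 2: a supermartingale for each slot.** Define
$$\kappa_t(\ell)=\frac1u\,\mathbb E\left[\frac{\mathbf 1\{\ell\text{ open},\ \sigma(\ell)\text{ hard at time }t,\ G^\ell_t\}}{w_t(\ell,\sigma(\ell))}\ \middle|\ \mathcal F_t\right].$$
Given $\sigma$, the process $\mathbf 1\{\ell\text{ open}\}/w_t(\ell,\sigma(\ell))$ is a martingale, and the other indicators only decrease. Hence $\kappa_t(\ell)$ is a nonnegative supermartingale.

The event $G_t^\ell$ is determined by the conditioning in Lemma A.1. So for open $\ell$ we have $\kappa_t(\ell)=\mathbb E[\mathbf 1_{G_t^\ell}\,\bar\nu\mid\mathcal F_t]$. For $x$ not spent, this gives
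$$\mathbb P(\sigma(\ell)=x,\ G_t\mid\mathcal F_t)\le3\,w_t(\ell,x)\,\kappa_t(\ell). \tag{5}$$

Suppose $\ell$ has at most $h_j$ failures, where $j<J$. Hard prompts make up at least $90\%$ of the unsolved prompts, and they contribute the largest terms of $V_{h_j}(S_t)$. By (2), on $G_t^\ell$,
$$\sum_{y\in Y}w_t(\ell,y)\ge\sum_{y\in Y}(1-\bar p_y(S_t))^{h_j}\ge\Big(0.9\cdot0.99-\frac14\Big)V_{h_j}\ge\frac{V_{h_j}}2 .$$
Therefore
$$\kappa_t(\ell)\le4/V_{h_j}. \tag{6}$$

**Step 3: the total over a class.** Fix $1\le j\le J$. Start tracking a slot when it is chosen with exactly $h_{j-1}$ failures. Every class-$j$ attempt is on a tracked slot, and at most $T/(h_{j-1}+1)$ slots are tracked. Let $W_j(t)$ be the sum, over tracked slots, of the largest value that $\kappa$ has taken between the start of tracking and time $t$. Put $b_j=2^{-j}/(12L)$.

By (6), each tracked supermartingale starts at a value at most $z=4/V_{h_{j-1}}$, and $z\ge4/n$. Its supremum exceeds $v$ with conditional probability at most $z/v$. So its supremum, truncated at $b_j$, has conditional mean at most $z(1+\ln n)\le zL$. By Markov's inequality and (1),
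$$\mathbb P\Big(\sup_tW_j(t)>b_j\Big)\le\frac{4TL}{b_j\,(h_{j-1}+1)V_{h_{j-1}}}\le\frac{4TL}{b_j\,2^{j-1}R}=384\,\varepsilon L^2 .$$

**Step 4: the abort rule.** Add the indicators of $G_s$, $s\le t$, to the history at time $t$. Abort before attempt $t$ if $G_t$ fails, if $\mathbb P(G_t\mid\mathcal F_t)<1/2$, or if some $W_j(t)>b_j$. This happens with probability at most $180\varepsilon L+384\varepsilon L^3<0.01$. Otherwise (5) gives
$$r_t(x)\le6\,\kappa_t(\ell_t)\,w_t(\ell_t,x)\,p_t(x).$$
For $j<J$, (3) follows from (6). For $j=J$, it follows from $\kappa_t(\ell_t)\le b_J$. For each slot $\ell$, the sum of $w_s(\ell,x)p_s(x)$ over its attempts telescopes to at most $1$. So the sum in (4) is at most $6W_j(t)\le6b_j$. □

### A.3 Coupling the Run with the Layers

**Lemma A.3** (Thresholds). *The reference run can be coupled with the layers $B_j$ and with variables $\Theta_{x,j}$, $x\in B_j$, that are independent unit exponentials given the layers, so that the following holds with probability at least $0.99$. If, before any abort, attempt $t$ has class $j$ and solves a prompt $x$ that is not spent, then*
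$$x\in B_j\qquad\text{and}\qquad\Theta_{x,j}\le2^{j+1}La_j\,P_t(x). \tag{7}$$

*Proof.* Take independent unit-rate Poisson processes $\Pi_{x,j}$ on $[0,\infty)$, for $x\in U$ and $0\le j\le K$. We generate the enlarged history step by step from its conditional laws, without first drawing $\sigma$.

At an attempt $t$ of class $j$, hold a race of duration $L$. Each $x$ reads the next unused interval of $\Pi_{x,j}$, of length $Lr_t(x)$, at speed $r_t(x)$. An auxiliary clock of rate $1-\sum_xr_t(x)$ represents failure. The first point encountered determines the outcome. If there is none, draw the outcome independently from the same law. Draw the indicator of $G_{t+1}$ using auxiliary randomness.

The interval lengths depend only on the past, so this procedure gives the correct law. Each race is empty with probability $e^{-L}$, and there are at most $n$ successes in total. The probability that any success comes from an empty race is thus at most $ne^{-L}$.

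Let $E_{x,j}$ be the first point of $\Pi_{x,j}$. The variables $Z_{x,j}=1-e^{-E_{x,j}}$ are independent and uniform. Put $x\in B_j$ if $Z_{x,j}\le2^{-j}$, and in that case let $\Theta_{x,j}=-\ln(1-2^jZ_{x,j})$. These have the required joint law.

If $x$ wins the race at attempt $t$, then
$$Z_{x,j}\le E_{x,j}\le L\sum_{s\le t\text{ of class }j}r_s(x).$$
For $j=0$ we have $\Theta_{x,0}=E_{x,0}$, and (3) gives (7). For $j\ge1$, (4) gives $2^jZ_{x,j}\le1/2$. Thus $x\in B_j$ and $\Theta_{x,j}\le2^{j+1}Z_{x,j}$, and (3) again gives (7). □

### A.4 Completion of the Proof

Run the round in continuous time, with each layer taking steps at Poisson rate $\gamma$. The sequence of steps has the law prescribed by Algorithm 1. Let $\widehat S$ be the round's current solved set.

Layer $j$ solves $x\in B_j\setminus\widehat S$ at a rate equal to $\gamma/|B_j\setminus\widehat S|$ times the current success probability of $x$. We realize this by letting it solve $x$ when the integral of that rate reaches $\Theta_{x,j}$. Failed attempts and idle steps use auxiliary clocks. Once the model has been updated on a superset of a set $S$, Assumption 2.1 shows that this rate is at least
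$$\bar p_x(S)\,/\,|B_j\setminus\widehat S|. \tag{8}$$

Put $m_j=100L\,2^{-j}(V_{h_j}+1)$ for $j\le J$. For $j<J$ we have $2^{j+1}La_jm_j\le9600L^2$. For $j=J$ this product equals $m_J$. Since (1) fails at $h=T-1$, we have $m_J\le100L(R/T+1)$. We can therefore choose $D=O(L^4)$ with
$$D\ge100L\qquad\text{and}\qquad D\ge2^{j+1}La_jm_j\quad(j\le J). \tag{9}$$

With probability at least $0.99$, all $\Theta_{x,0}\le L$. A fixed time interval of length $Dq$ contains at least $q$ steps of layer $0$, except with probability at most $1/200$, by Chebyshev's inequality. Such an interval contains a model update, unless the whole pool is solved and we are done. We begin by waiting for time $Dq$, so that the model is updated on a superset of $S^\circ$.

**Filtering stage.** From this moment, define the *exposure* of layer $j$ as the time integral of $1/|B_j\setminus\widehat S|$. By (8), at exposure $e$ the layer has at most
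$$N_j(e)=\#\{x\in B_j:\ \Theta_{x,j}>e\,\bar p_x(S^\circ)\}$$
unsolved members. It therefore reaches exposure $e$, or becomes empty, within time $\int_0^eN_j$.

For $p\le1/2$ we have $\exp(-2p)\le1-p$, and for $p>1/2$ we have $\exp(-Lp)\le1/n$. Hence
$$\mathbb E\,N_j(2h+L)\le2^{-j}(V_h+1).$$
Set $e_j=2h_j+L$ if $h_j\ge1$, and $e_j=0$ otherwise. In both cases $\mathbb E\,N_j(e_j)\le m_j/(100L)$.

If $h_j\ge1$, then $2^{-j}u\le8R$. This follows from $h_0u\le8R$ when $h_0\ge1$, and from the failure of (1) at $h=0$ when $h_0=0$. The minimality of $h_j$ also gives
$$\sum_{h<h_j}V_h\le h_0u+\sum_{g\in\mathcal H,\ h_0\le g<h_j}(g+1)V_g\le8R+L\,2^jR .$$
Consequently, when $h_j\ge1$,
$$\mathbb E\int_0^{e_j}N_j\le L2^{-j}u+2^{1-j}\sum_{h<h_j}(V_h+1)=O(LR).$$
Apply Markov's inequality and sum over the layers. With probability at least $0.98$, after a fixed time $O(L^2R)$ we have $|B_j\setminus\widehat S|\le m_j$ for all $j\le J$. These inequalities persist for the rest of the round.

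**Following stage.** Next take $2\lceil T/q\rceil+2$ consecutive cells, each of length $2Dq$. Call a cell *good* if its first half contains a model update. With probability at least $0.99$, at least half the cells are good. Assign the blocks of the reference run, in order, to the first good cells.

Work on the event that there is no abort and that all the preceding high-probability events hold. We claim that, at the end of each block's cell, $\widehat S$ contains every prompt solved by the reference run up to the end of that block.

Suppose this holds for the earlier blocks. Let $x$ be solved by attempt $t$, of class $j$, in the current block, and suppose that $x\notin\widehat S$ at the end of the cell. During the second half of each assigned cell so far, (8) applies with $S$ equal to the reference set at the start of the corresponding block. Each such half has length $Dq$, and each block has at most $q$ attempts. There are two cases.

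- If $x$ is not spent at time $t$, then $x\in B_j$. Its integrated rate in layer $j$ is at least $DP_t(x)/m_j$. By (7) and (9), this is at least $\Theta_{x,j}$.
- If $x$ is spent, its integrated rate in layer $0$ is at least $DP_t(x)/u>L\ge\Theta_{x,0}$.

In both cases $x$ has been solved, a contradiction. Thus $\widehat S\supseteq S^\dagger$. At least one good cell remains, so the model is also updated on a superset of $S^\dagger$.

**Finishing stage.** If $S^\dagger$ advances on $S^\circ$, so does $\widehat S$. Suppose instead that fewer than $0.9u$ prompts are hard at $S^\dagger$. Then more than $0.1u$ prompts of $U$ either lie in $S^\dagger$ or satisfy $h_0\,\bar p_x(S^\dagger)>1/2$. By (8), a further time $2h_0uL\le16LR$ lets layer $0$ solve all of them. This gives $V_0(\widehat S)\le0.9V_0$, which is an advance.

The total time is $O(L^2R+DT)=O(L^5T)$. With probability at least $0.99$, it contains $O(\gamma L^6T)$ steps. The failure probabilities, including the $0.15$ of the reference run, sum to less than $1/2$.

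**Small pools.** If $u<1/\varepsilon$, use the whole reference run, with no stopping or abort rule. Put every attempt in class $0$ and regard no prompt as spent. Then (3) holds with $a_0=1$, and Lemma A.3 applies. Take $m_0=u$ and omit the filtering stage. Condition (9) still holds with $D=O(L^4)$, so the following stage reaches the goal with probability at least $1/2$. □

## B PROOF OF THEOREM 3.1

Each $V_h$ starts at a value at most $n$ and never increases. It can therefore account for at most $1+100\ln n$ advances. Since $|\mathcal H|=O(\log n)$, at most $cM$ advances occur before the goal is reached, where $M=(K+1)^2\ge4$ and $c$ is an absolute constant.

Let $N_0$ be the first round length to which Proposition 3.2 applies. Consider the $kM$ rounds of lengths $N_0,2N_0,\dots,2^{k-1}N_0$. The probability that the goal has not been reached after them is at most
$$\mathbb P\big(\mathrm{Bin}(kM,\tfrac12)\le cM\big)\le\min\{1,\,3^c(2/3)^k\}^M\le3^{4c}(2/3)^{4k}.$$
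The first inequality is Markov's inequality applied to $3^{-\mathrm{Bin}(kM,1/2)}$. Since $2(2/3)^4<1$, the expected cost is at most
$$MN_0\Big(1+\sum_{k\ge0}2^k\,3^{4c}(2/3)^{4k}\Big)=O(MN_0)=O(\gamma T\log^8n).$$
The choice of $T$ completes the proof. □

## C PROOFS OF THE COMPARISONS

### C.1 Age

*Proof of Proposition 4.1.* Let $n=k^2$. There are $k$ *keys* with success probability $1/n$, and all other prompts have success probability $1/k$. After training on any key, every probability is $1$.

Consider the selector that attempts each slot until it succeeds. In expectation, it spends at most $n$ attempts before meeting a key and at most $n$ attempts on that key. It spends at most $q+n$ attempts afterwards. So $\mathrm{OPT}\le4n$.

For the age rule, consider iterations that begin with at least $n/2$ unsolved prompts. Selection probabilities are nondecreasing in age and sum to $q$. A prompt with at least $n/4$ strictly older unsolved prompts is thus selected with probability at most $4q/n$.

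Just after being selected, a prompt has at least $n/2-q$ strictly older ones, and each later attempt removes at most one of them. Its selections made with fewer than $n/4$ older prompts are therefore at least $n/8$ attempts apart. Among the first $t$ attempts, each prompt consequently receives at most $2+12t/n$ attempts in expectation during these iterations. The same bound holds for uniform selection.

Take $t=\lfloor n^{3/2}/100\rfloor$. The probability that a key succeeds in these iterations by attempt $t$ is at most $k(2+12t/n)/n\le2/k+0.12$. The probability that $n/2$ other prompts are solved by attempt $t$, before any key, is at most $(t/k)/(n/2)\le0.02$. For large $n$, the cost exceeds $t$ with probability at least $1/2$. □

### C.2 Restarts

*Proof of Proposition 4.2.* Let $n=b^4$ with $b$ large. Take $b^2$ stages of $b$ prompts each. Prompts in stage $1$ have success probability $1$. Prompts in stage $d+1$ have probability $1$ once a stage-$d$ prompt is solved, and $0$ before. All remaining prompts have probability $1/b$. Once a prompt in the last stage is solved, every probability is $1$.

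For the upper bound, retain each slot with probability $(2\ln n)/b$ and make $b^2$ sweeps over the retained open slots. Prompts outside the stages cost at most $2n\ln n$ attempts in expectation, and so do the stage prompts. With probability at least $1-b^2/n^2$, every stage is represented. In that case each sweep completes a new stage until all are complete. Finish by sweeping the whole pool. This costs at most $n$ in that case, and at most $n(b^2+1)$ otherwise. Hence $\mathrm{OPT}=O(n\log n)$.

For a restart selector, take $t=\lfloor b^5/100\rfloor$. While at least $n/2$ slots are open, a draw completes a new stage with probability at most $2b/n$. The probability of completing all $b^2$ stages in this way within $t$ attempts is at most $0.02$.

For fewer than $n/2$ slots to be open earlier, at least $n/4$ prompts outside the stages must be solved with success probability $1/b$ per attempt. Within $t$ attempts, this has probability at most $0.04$. The expected cost is therefore $\Omega(n^{5/4})$. □

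### C.3 The Cost of Universality

*Proof of Proposition 4.3.* Let $n=4^m$. For $k=1,\dots,m$, level $k$ consists of $n2^{-k}$ prompts with success probability $4^{-k}$. The remaining $n2^{-m}$ prompts have probability $0$. In learner $k$, every probability becomes $1$ once $n4^{-k}$ prompts of level $k$ are solved.

A selector that knows $k$ repeatedly draws one of the $n$ slots uniformly and, if it is open, attempts it up to $4^k$ times. Before the unlocking, a draw costs at most
$$\sum_{i\le k}2^{-i}4^i+2^{-k}4^k\le3\cdot2^k$$
in conditional expectation. It solves a level-$k$ prompt with conditional probability at least $(2^{-k}-4^{-k})(1-1/e)\ge2^{-k}/4$. The unlocking thus costs at most $12n$ in expectation, and $\mathrm{OPT}\le13n$.

Now run an arbitrary selector on the learner that never unlocks. Let $\tau_k\le\infty$ be the time at which it has solved $n4^{-k}$ prompts of level $k$. Its cost on learner $k$ is at least $\tau_k$, because the two runs agree until then.

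Use one independent coin sequence for each level, and let $A_k$ be the number of level-$k$ coins needed for $n4^{-k}$ successes. Markov's inequality gives $\mathbb P(A_k\ge n/2)\ge1/2$. So $Q=\#\{k:A_k\ge n/2\}$ has mean at least $m/2$. Each attempt belongs to at most one level, so the $i$-th of these $Q$ levels to be completed needs at least $in/2$ attempts. Therefore
$$\frac1m\sum_{k=1}^m\mathbb E\,\tau_k\ge\frac{n}{4m}\,\mathbb E\,Q^2\ge\frac{nm}{16}.$$
Some learner in the family thus has expected cost $\Omega(n\log n)$. □
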